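# Matching Sample-Size Bounds for Convex Fairness Requirements in Off-Policy Learning with a Known Behavioral Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Frauen, Melnychuk and Feuerriegel learn value-fair policies by maximizing empirical objectives. Their guarantee multiplies the complexity of the policy class by the rarity of the smallest group. We determine how far such guarantees can be improved for $K$ groups, bounded outcomes, a known behavioral policy, and mixtures from a class of pseudo-dimension at most $d$, where $d\ge4K$.

For every closed convex requirement on group-wise values and treatment rates, and every compact convex set of attainable values and rates, we express a sufficient sample size through two geometric quantities. If the set lies in a fixed small cube, this size is minimax optimal over the problems attaining the set, up to absolute constants and a burn-in term. No logarithmic factor is lost.

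As an application, let value be transferable between groups, let $\nu$ be the smallest group share, and fix $K$, the overlap and the confidence. For small accuracy $\varepsilon$, max-min fairness takes $\Theta(d/\nu+d/\varepsilon^2)$ records. Envy-free fairness has the same population solution but takes $\Theta(d/\nu+(d+1/\nu)/\varepsilon^2)$. For large $d$, the empirical max-min objective can still fail with order $d/(\nu\varepsilon^2)$ records.

## 1 Introduction

A fair policy has to serve groups about which the data say little. A group may be small, and a discriminatory behavioral policy may rarely have treated its members. Frauen et al. (2023) formalize three goals for this situation: action fairness, envy-free fairness, and max-min fairness. Their method, FairPol, pursues the last two by maximizing empirical objectives.

Their generalization bounds ask the smallest group to support uniform estimation over the whole policy class. Let $\nu$ be its share and $\xi$ the overlap, and let the Rademacher complexity be of order $\sqrt{d/n}$. For the inverse propensity and doubly robust scores, their bounds then reach accuracy $\varepsilon$ only when $n\gtrsim d/(\nu\xi\varepsilon)^2$.

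A better worst-case rate would leave a basic question open. When groups compete for a resource, a poor decision rule for one group can be offset by giving that group more of the resource. The amount of data needed should therefore depend on the available trade-offs. We show that they enter through two quantities.

1. The *margin* measures how far the attainable outcomes can be shifted before none of them is fair. Its cost grows with the complexity of the policy class.
2. The *noise tolerance* measures how much independent Gaussian noise a single attainable outcome can absorb while remaining fair. Its cost does not depend on that complexity.

This paper makes three **contributions**, all under the assumptions of Section 3. (1) We give a learner whose sample size is governed by these two quantities and a burn-in term. It does not need to know the trade-offs. (2) We prove a lower bound that matches up to the burn-in, for each convex requirement and each convex attainable set in a fixed cube. (3) For transferable value, we separate max-min fairness, envy-free fairness, and the FairPol objectives by polynomial factors.

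## 2 Related work

**Off-policy learning:** Without fairness, the minimax regret over VC classes has order $\sqrt{d/n}$ (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). Frauen et al. (2023), Viviano & Bradic (2024), and Bian et al. (2026) give guarantees for particular fairness objectives.

**Learning for several groups:** If the learner chooses which group to sample, worst-group learning takes $(d+K)/\varepsilon^2$ samples up to logarithms (Zhang et al., 2024; Peng, 2024). Nguyen et al. (2024) improve on the worst case in that sampling model, for convex losses under a sparsity condition. With fixed samples, the minority limits the worst-case rate (Chatterji et al., 2022). The weighted complexity term in our Corollary 1 appears in upper bounds of Mohri et al. (2019) for a prescribed set of group weights.

**Generalization of constraints:** The closest algorithms are those of Woodworth et al. (2017) and Cotter et al. (2019), who fit models on one sample and enforce constraints on another. We borrow this idea. Under a feasibility margin, Cotter et al. bound constraint violations independently of model complexity. Their optimality bound still contains the largest uniform estimation error among the objective and the constraints. Our second step also uses approachability (Blackwell, 1956) and a random-playout potential (Rakhlin et al., 2012).

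**Research gap:** We know of no earlier bounds that match for each requirement and each attainable set, even for max-min fairness alone.

## 3 Problem setting

We observe $n$ i.i.d. records $(X,S,A,Y)$ with covariates $X$, group $S\in\{1,\dots,K\}$, action $A\in\{0,1\}$, and outcome $Y$. The shares $p_s=\mathbb P(S=s)>0$ are known, and $K\ge2$.

**Assumption 1.** (i) $Y=Y(A)$ and $|Y(a)|\le1$. (ii) $(Y(0),Y(1))\perp A\mid X,S$. (iii) The behavioral policy is known, and $\pi_b(a\mid x,s)\ge\xi_s$ for both actions and known $\xi_s\in(0,1/2]$. (iv) The class $\Pi$ of policies $\pi:\mathcal X\to[0,1]$ has pseudo-dimension at most $d$, where $d\ge4K$.

Policies that use $S$ are covered by including $S$ in $X$. A learner may return any finite mixture $\pi\in\operatorname{conv}\Pi$, executed by drawing one component at random. We adopt the usual measurability conventions for suprema and selections.

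The value and the centered treatment rate of group $s$ are
$$V_s(\pi)=\mathbb E[\pi(X)Y(1)+(1-\pi(X))Y(0)\mid S=s],\qquad r_s(\pi)=\mathbb E[2\pi(X)-1\mid S=s].$$
They form the *profile* $U(\pi)=(V_1,\dots,V_K,r_1,\dots,r_K)\in\mathbb R^k$, where $k=2K$. A problem $(\mathbb P,\Pi)$ *attains* a set $\mathcal U$ if $\mathcal U$ lies in the closure of $U(\operatorname{conv}\Pi)$.

**Task:** Fix $p,\xi,d$ and $0<\eta\le1/200$. Let $F\subseteq\mathbb R^k$ be closed and convex, and let $\mathcal U$ be a compact convex set that meets $F$. We seek the least sample size $n^*(\mathcal U,F)$ at which some learner achieves
$$\mathbb P\big(U(\hat\pi)\in F\big)\ge1-\eta$$
on every problem that satisfies Assumption 1 and attains $\mathcal U$.

Throughout, $L=\log(1/\eta)$. The letters $c,C$ and the relations $\asymp,\lesssim$ involve only positive absolute constants.

## 4 Fairness requirements for off-policy learning

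The notions of Frauen et al. lead to convex requirements, which can be combined by intersection.

■ **Action fairness:** The condition $\max_{s,s'}|r_s-r_{s'}|\le\beta$ makes the executed action approximately independent of $S$. For deterministic policies that ignore $S$, the case $\beta=0$ is their definition. One can also start from an action-fair class $\Pi$ and leave the rates unconstrained.

■ **Value fairness:** Max-min fairness asks for $\min_sV_s\ge v$. Envy-free fairness asks for $\max_sV_s-\min_sV_s\le\alpha$ and $\sum_sp_sV_s\ge v$. The superlevel sets of their envy-penalized objective are convex as well.

We weight each coordinate by the information that a record carries about it:
$$q_s=p_s\xi_s,\qquad q_{K+s}=p_s,\qquad \|x\|_q^2=\sum_jq_jx_j^2.$$
Let $G_q$ have independent $\mathcal N(0,1/q_j)$ coordinates.

**Definition 1 (Margin).**
$$\rho=\sup\{t\ge0:\ (\mathcal U+\delta)\cap F\ne\emptyset\text{ whenever }\|\delta\|_q\le t\}.$$

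**Definition 2 (Noise tolerance).**
$$\gamma=\sup\{t\ge0:\ \mathbb P(u+tG_q\in F)\ge1-\eta\text{ for some }u\in\mathcal U\}.$$

In Definition 1, the profile is chosen after the perturbation. In Definition 2, it is chosen before. With $1/0=\infty$ and $1/\infty=0$, put
$$N(\mathcal U,F)=n_0+\frac{d+L}{\rho^2}+\frac1{\gamma^2},\qquad n_0=\frac{d+L}{\min_jq_j}.$$
The *burn-in* $n_0$ does not depend on the requirement.

## 5 A two-step learner and its optimality

From now on, $\mathbb R^k$ carries the inner product $\langle x,y\rangle=\sum_jnq_jx_jy_j$, with norm $\|\cdot\|$ and closed unit ball $\mathbb B$. Distances and subgradients refer to it. Its standard Gaussian vector is $G=G_q/\sqrt n$. We write $e_j$ for the usual coordinate vectors.

### 5.1 Step 1: Finding an anchor

We turn the data into $k$ streams of scores. Keep each of the first $\lfloor n/2\rfloor$ records with probability $\xi_S/\pi_b(A\mid X,S)$. A kept record from group $s$ adds the score
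$$\Gamma(\pi)=2Y\{A\pi(X)+(1-A)(1-\pi(X))\}$$
to stream $s$. A record from group $s$ in the second half adds $\Gamma(\pi)=2\pi(X)-1$ to stream $K+s$.

Put $m_j=\lfloor nq_j/12\rfloor$, and let $\hat U_j(\pi)$ average the first $m_j$ scores of stream $j$. Let $R=C_1\sqrt{d+L}$, with $C_1$ from Lemma 2.

Call $u^\circ$ an *anchor* if $\mathbb P(u^\circ+7200\,G\in F)\ge1-\eta$. Step 1 finds an anchor whose tightened requirement $F^\circ=(F+u^\circ)/2$ passes the test
$$R\,\mathbb B\subseteq F^\circ-\hat U(\operatorname{conv}\Pi).\tag{1}$$
If there is none, or if a stream ever runs out, the output is arbitrary.

### 5.2 Step 2: Correcting the profile on fresh scores

Put $B=(F-u^\circ)/7200$ and $M=\sum_jm_j$. Let $J$ equal $j$ with probability $m_j/M$, and let $\chi$ be an independent fair sign. With i.i.d. copies $\zeta_t$ of $10\chi e_J/m_J$, define the convex potentials
$$g_t(x)=\mathbb E\operatorname{dist}(x+\zeta_{t+1}+\dots+\zeta_M,\ 100B).$$
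Start from $Z_0=0$. For $t=1,\dots,M$:

1. Take $w_t\in\partial g_t(Z_{t-1})$. Set $\delta_t=Rw_t/\|w_t\|$, or $\delta_t=0$ if $w_t=0$.
2. Using (1), choose $\pi_t\in\operatorname{conv}\Pi$ with $b_t:=\hat U(\pi_t)+\delta_t\in F^\circ$.
3. Draw a fresh copy $j$ of $J$ and the next unused score $\Gamma$ of stream $j$. Set $\Delta_t=e_j(\Gamma(\pi_t)-b_{t,j})/m_j$ and $Z_t=Z_{t-1}+\Delta_t$.

Return $\hat\pi=M^{-1}\sum_t\pi_t$. Each round solves an empirical fairness problem with shifted group estimates, and the fresh scores steer the shifts.

### 5.3 Sample-size bounds

All proofs are in Appendix A.

**Theorem 1 (Upper bound).** *Under Assumption 1, if the problem attains $\mathcal U$ and $n\ge CN(\mathcal U,F)$, then $U(\hat\pi)\in F$ with probability at least $1-\eta$. The learner does not use $\mathcal U$.*

The best achievable level of an objective need not be known either. Step 1 can test a finite ranked list of requirements and keep the best one that passes. With probability at least $1-\eta$, the output then meets a requirement ranked at least as high as every listed $F$ with $n\ge CN(\mathcal U,F)$.

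**Theorem 2 (Lower bound).** *In the setting of Section 3, let $\mathcal U\subseteq[-1/10,1/10]^k$. Then $n^*(\mathcal U,F)+n_0\ge cN(\mathcal U,F)$, even for learners that know $\mathcal U$. Consequently,*
$$n^*(\mathcal U,F)+n_0\ \asymp\ n_0+\frac{d+L}{\rho^2}+\frac1{\gamma^2}.$$

## 6 Consequences for value and action fairness

In the following cases the burn-in is itself necessary, so we obtain $n^*$ up to constants. When $F$ constrains only values, we specify only a compact convex set $\mathcal V\subseteq\mathbb R^K$ of attainable values. Let $0<\varepsilon\le1/500$.

### 6.1 Max-min fairness

Put $v^*=\max_{v\in\mathcal V}\min_sv_s$. For a probability vector $\omega$ on the groups, define
$$\operatorname{gap}(\omega)=\max_{v\in\mathcal V}\sum_s\omega_sv_s-v^*\ge0,\qquad H(\omega)=\sum_{j=1}^Kw_{(j)}\sqrt{\log(j/\eta)},$$
where $w_{(1)}\ge\dots\ge w_{(K)}$ are the numbers $w_s=\omega_s/\sqrt{q_s}$ in decreasing order.

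**Corollary 1.** *In the setting of Section 3, let $\mathcal V\subseteq[-1/200,1/200]^K$ and $F=\{\min_sV_s\ge v^*-\varepsilon\}$. Then*
$$n^*\asymp\max_\omega\frac{d\sum_s\omega_s^2/q_s+H(\omega)^2}{(\varepsilon+\operatorname{gap}(\omega))^2}.$$

The worst case is $(d+L)/(\varepsilon^2\min_sq_s)$. It occurs, for example, when $\mathcal V$ is a single point with equal coordinates, so that no trade-off is promised.

### 6.2 Transferable value

Let $\nu=p_1\le\dots\le p_K$ and $\xi_s=\xi$. Suppose that value can be moved between groups at a fixed total:
$$\mathcal V_0=\Big\{v\in[-\tfrac1{200},\tfrac1{200}]^K:\ \sum_sp_sv_s=0\Big\}.$$
The point $v=0$ is both the unique max-min optimum and the unique point without envy. The two notions thus agree in the population, as in the conclusion of Lemma 2 of Frauen et al. Put
$$H_{\rm mm}=\Big(\sum_j\sqrt{p_{K+1-j}\log(j/\eta)}\Big)^2\le K\log(K/\eta),\qquad H_{\rm ef}=\max_j\frac{\log(j/\eta)}{p_j}\ge\frac L\nu.$$

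**Corollary 2.** *In the setting of Section 3, with attainable values $\mathcal V_0$:*

*(i) The requirement $\min_sV_s\ge-\varepsilon$ has $n^*\asymp n_0+(d+H_{\rm mm})/(\xi\varepsilon^2)$.*

*(ii) The requirement $\max_sV_s-\min_sV_s\le\varepsilon$, $\sum_sp_sV_s\ge-\varepsilon$ has $n^*\asymp n_0+(d+H_{\rm ef})/(\xi\varepsilon^2)$.*

*(iii) Imposing also action fairness with tolerance $\beta>0$ adds a term to either expression. The term is $H_{\rm ef}/\beta^2$ for $\mathcal U=\mathcal V_0\times[-\frac1{200},\frac1{200}]^K$, and $(d+L)/(\nu\beta^2)$ for $\mathcal U=\mathcal V_0\times\{0\}$.*

FairPol maximizes $\min_s\hat V_s$ or $\hat V-\lambda(\max_s\hat V_s-\min_s\hat V_s)$. Here $\hat V_s$ and $\hat V$ are the group-wise and overall averages of the direct (DM), inverse propensity (IPW), or doubly robust (DR) score. These objectives miss the rates above.

**Theorem 3 (Empirical objectives).** *Let $\xi=1/2$, $d\ge\max(C,4K)$ and $n\ge Cd/\nu$. There is a problem satisfying Assumption 1, with value set exactly $\mathcal V_0$, on which the following holds with probability at least $1/2$. For each of the three scores with true nuisance functions, every maximizer of the empirical max-min objective, or of the envy-penalized objective with $\lambda\ge1$, satisfies*
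$$V_1\le-c\sqrt{d/(\nu n)}.$$
*Its max-min regret and its envy are therefore both at least $c\sqrt{d/(\nu n)}$.*

**Insights:** Overfitting makes the smallest group look better off than it is, and the empirical objective responds by taking real value away from it. For fixed $K$ and $\eta$, $\xi=1/2$, large $d$ and small $\varepsilon$, the orders on $\mathcal V_0$ compare as follows.

| Approach | Records |
|---|---|
| Bounds of Frauen et al. | at least $d/(\nu^2\varepsilon^2)$ |
| Empirical objectives of Theorem 3 | can fail up to $d/(\nu\varepsilon^2)$ |
| Optimal, envy-free | $d/\nu+(d+1/\nu)/\varepsilon^2$ |
| Optimal, max-min | $d/\nu+d/\varepsilon^2$ |

**Conclusion:** Within the scope of Theorem 2, margin and noise tolerance determine the sample size beyond the burn-in. Appendix B lists the limits of this statement.

## Appendix A: Proofs

### A.1 A Gaussian lemma

Both bounds pass between failure probabilities and expected distances.

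**Lemma 1.** *Let $B$ be nonempty, closed and convex.*

*(i) If $\psi$ is $\kappa_1$-Lipschitz and $\mathbb P(\psi(G)\notin B)\le\alpha\le1/2$, then $\mathbb E\operatorname{dist}(\psi(G),B)\le2\kappa_1\alpha$.*

*(ii) If $\mathbb E\operatorname{dist}(G,B)\le0.08$, then $\mathbb B\subseteq B$. Moreover, $\mathbb P(Z\notin(1+t)B)\le\mathbb E\operatorname{dist}(Z,B)/t$ for every random vector $Z$ and $t>0$.*

*(iii) Let $W_j=\psi_j(G_j)$, where each $\psi_j$ is Lipschitz with slope at least $\kappa_0>0$. Then $\mathbb Eh(\mathbb EW+\kappa_0G)\le\mathbb Eh(W)$ for every convex Lipschitz $h$.*

*Proof.* (i) Let $f=\operatorname{dist}(\psi(\cdot),B)$. Its gradient vanishes almost everywhere on $\{f=0\}$. The Gaussian Poincaré inequality gives $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2\le\kappa_1^2\alpha$. By Cauchy–Schwarz, $(\mathbb Ef)^2\le\alpha\{\operatorname{Var}f+(\mathbb Ef)^2\}$. Rearranging proves the claim.

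(ii) If $\mathbb B\not\subseteq B$, then $B\subseteq\{\langle w,\cdot\rangle\le1\}$ for some unit vector $w$. The expected distance is then at least $\mathbb E(\mathcal N(0,1)-1)_+>0.083$, a contradiction. Hence $B+t\mathbb B\subseteq(1+t)B$, and Markov's inequality applies.

(iii) By independence, we may replace one coordinate at a time. The difference $W_j-\mathbb EW_j-\kappa_0G_j$ is centered and nondecreasing in $G_j$. For convex $h$ on $\mathbb R$, the right derivative $h'(\mathbb EW_j+\kappa_0G_j)$ is also nondecreasing in $G_j$. Their product therefore has nonnegative mean. The tangent inequality for $h$ finishes the proof. ∎

### A.2 Proof of Theorem 1

Throughout, $nq_j\ge C(d+L)$ with $C$ sufficiently large. In particular, $m_j\ge nq_j/24$.

A first-half record enters stream $s$ with probability $2q_s$. Given that it does, $X$ has its law in group $s$, and $A$ is a fair coin independent of $(X,Y(0),Y(1))$. Thus the scores in every stream $j$ have mean $U_j(\pi)$. They are bounded by $2$ and affine in $\pi(X)$, with slope at most $2$ in absolute value.

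Given their lengths, the streams are independent i.i.d. sequences. For the analysis, extend each to an infinite sequence. The actual length of stream $j$ is binomial with mean at least $nq_j/2$. By Chernoff's bound, all lengths are at least $3m_j$, except with probability $\sum_je^{-nq_j/16}\le\eta/8$.

**Lemma 2.** *For an absolute $C_1$, with probability at least $1-\eta/8$,*
$$\sup_{\pi\in\operatorname{conv}\Pi}\|\hat U(\pi)-U(\pi)\|\le R=C_1\sqrt{d+L}.\tag{2}$$

*Proof.* For every probability measure, the $L_2$ covering numbers of $\Pi$ at radius $t\le1$ are at most $(C/t)^{2d}$ (Haussler, 1995). Dudley's entropy integral then gives, for fixed $x_i,c_i$ and independent fair signs,
$$\mathbb E\sup_{\pi\in\Pi}\sum_i\chi_ic_i\pi(x_i)\le C\Big(d\sum_ic_i^2\Big)^{1/2}.$$
Fix a unit vector $w$. Then $\langle w,\hat U(\pi)-U(\pi)\rangle$ is a sum of independent centered scores with coefficients $nq_jw_j/m_j$. Their squares sum to $\sum_j(nq_jw_j)^2/m_j\le24$.

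By symmetrization, the supremum of this sum over $\Pi$, and hence over $\operatorname{conv}\Pi$, has mean at most $C\sqrt d$. By McDiarmid's inequality, it exceeds its mean by $t$ with probability at most $e^{-t^2/192}$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^k$ points, and use $k\le d$. ∎

**Lemma 3.** *Condition on the scores used in Step 1. If (1) and (2) hold, then Step 2, run on the extended streams, gives $U(\hat\pi)\in F$ except with probability $\eta/4$.*

*Proof.* The conditional mean of $\Delta_t$ given the past is $\mu_t=(U(\pi_t)-b_t)/M$. By (2),
$$M\langle w_t,\mu_t\rangle=\langle w_t,U(\pi_t)-\hat U(\pi_t)\rangle-R\|w_t\|\le0.\tag{3}$$
Also $|b_{t,j}|\le2+R/\sqrt{nq_j}\le3$, so $|\Gamma(\pi_t)-b_{t,j}|\le5$. For convex $h$, the sum $h(x+ye_j)+h(x-ye_j)$ is nondecreasing in $|y|$. Hence, conditionally on the past,
$$\mathbb Eg_t(x+2\chi\Delta_t)\le\mathbb Eg_t(x+\zeta_t)=g_{t-1}(x)\quad\text{for all }x.\tag{4}$$

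For $w\in\partial h(x)$, convexity gives
$$\begin{aligned}h(x+\Delta)&\le h(x+\Delta)+h(x-\Delta)-h(x)+\langle w,\Delta\rangle\\&\le\tfrac12h(x+2\Delta)+\tfrac12h(x-2\Delta)+\langle w,\Delta\rangle.\end{aligned}$$
With (3) and (4), this shows that $g_t(Z_t)$ is a supermartingale.

Next let $Z'_t=\sum_{i\le t}(\mu_i-\Delta_i)$, and let $\Delta'_t$ be a conditionally independent copy of $\Delta_t$. Jensen's inequality, symmetry and convexity give
$$\mathbb Eg_t(x+\mu_t-\Delta_t)\le\mathbb Eg_t\big(x+\chi(\Delta'_t-\Delta_t)\big)\le\mathbb Eg_t(x+2\chi\Delta_t).$$
By (4), $g_t(Z'_t)$ is a supermartingale too. Both start at $g_0(0)$, which we now bound.

Since $u^\circ$ is an anchor, Lemma 1 gives $\mathbb E\operatorname{dist}(G,B)\le2\eta$ and $\mathbb B\subseteq B$. Let $M_j$ count the $\zeta_t$ in direction $j$. A fair sign is the conditional mean of an $\mathcal N(0,\pi/2)$ variable given its sign.

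Given counts with all $M_j\le2m_j$, Jensen's inequality thus lets us replace $\sum_t\zeta_t$ by a vector of independent centered Gaussians. Their variances are at most $100\pi/m_j<10^4/(nq_j)$. Adding independent Gaussian noise, we may replace this vector by $100G$. Such counts therefore contribute at most $200\eta$ to $g_0(0)$.

The other counts have probability at most $\sum_je^{-m_j/3}$. Since $0\in B$ and $\mathbb E\|\sum_t\zeta_t\|^2\le2400k$, Cauchy–Schwarz bounds their contribution by $\eta$. So $g_0(0)\le201\eta$.

Apply Lemma 1(ii) with $t=17$ to $Z_M/100$ and $Z'_M/100$. Each of $Z_M,Z'_M$ lies in $1800B$ except with probability $\eta/8$. When both do,
$$U(\hat\pi)=\frac1M\sum_tb_t+Z_M+Z'_M\in\frac{F+u^\circ}2+\frac{F-u^\circ}2=F.\qquad∎$$

*Proof of Theorem 1.* We show that Step 1 succeeds whenever (2) holds. Since $n\ge CN$, we have $6R\,\mathbb B\subseteq F-\mathcal U$. There are also $u^\circ\in\mathcal U$ and $t\ge7200$ with $\mathbb P(u^\circ+tG\in F)\ge1-\eta$.

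This probability exceeds $1/2$, so $F$ contains two points symmetric about $u^\circ$. Hence $u^\circ\in F$, and by convexity $u^\circ$ is an anchor. Moreover,
$$F^\circ-\mathcal U\supseteq\frac{F+u^\circ}2-\frac{\mathcal U+u^\circ}2\supseteq3R\,\mathbb B.$$
By (2), the convex set $F^\circ-\hat U(\operatorname{conv}\Pi)$ has support function at least $2R$ on unit vectors. It therefore contains the open ball of radius $2R$, which gives (1).

Step 2 uses at most $2m_j$ scores from each stream $j$, except with probability $\sum_je^{-m_j/3}\le\eta/8$. The four failure probabilities sum to less than $\eta$. The claim about ranked lists follows because (2) does not involve $F$, and Lemma 3 holds conditionally on Step 1. ∎

### A.3 Proof of Theorem 2

**A family of problems:** Fix an integer $1\le D\le d-k$, vectors $\theta^0,\dots,\theta^D\in[-1,1]^k$, and a compact convex set $\mathcal U'\subseteq[-1/9,1/9]^k$. The covariate is $X=(j,I,T)$. Given $S=s$, generate a record as follows.

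- Set $j=s$ with probability $2/3$, and $j=K+s$ otherwise.
- Independently, set $I=*$ or $I=0$ with probability $1/3$ each, and $I=\ell\in\{1,\dots,D\}$ with probability $1/(3D)$ each.
- Draw a sign $Q$ with mean $1$ if $I=*$, and mean $\theta^I_j$ otherwise.
- If $j=s$, let $T$ be an independent fair sign and $Y(1)=TQ$. If $j=K+s$, let $T=Q$ and $Y(1)=0$.
- Set $Y(0)=0$, and draw $A\sim\operatorname{Bernoulli}(\xi_s)$ independently.

Policies are indexed by $(u,a)\in\mathcal U'\times[-1,1]^D$ through $2\pi(X)-1=Tf$. Here $f=9u_j$ if $I=*$, $f=1$ if $I=0$, and $f=a_I$ otherwise. The class is convex and lies in an affine function space of dimension at most $d$. So Assumption 1 holds.

For both kinds of coordinate, direct calculation gives $U_j=\frac13\mathbb E[fQ\mid j]$. That is,
$$U(u,a)=u+\frac19\Big(\theta^0+\frac1D\sum_{\ell=1}^Da_\ell\theta^\ell\Big).\tag{5}$$
A record reveals $Q$ only if $j>K$ or $A=1$. It thus reveals a sign for coordinate $j$ with probability at most $q_j$. Nothing else in the record carries information about the $\theta^\ell$.

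**Lemma 4.** *Suppose that a learner succeeds with $n$ records. If $\max_j|\delta_j|\le1/72$ and $\delta\notin F-\mathcal U$, then $n\|\delta\|_q^2\ge(d+L)/7776$.*

*Proof.* Take $\mathcal U'=\mathcal U$, $\theta^0=36\delta$ and $\theta^\ell=-36z_\ell\delta$, where $z\in\{\pm1\}^D$. By (5),
$$U(u,a)=u+4\delta\Big(1-\frac1D\sum_\ell z_\ell a_\ell\Big).$$
Choosing $a=z$ shows that each problem attains $\mathcal U$. The convex set $F-\mathcal U$ contains $0$, so it contains no $t\delta$ with $t\ge1$. Success therefore forces $D^{-1}\sum_\ell z_\ell\hat a_\ell>3/4$.

Signs with means $x$ and $-x$ have Kullback–Leibler divergence $x\log\frac{1+x}{1-x}\le3x^2$ for $|x|\le1/2$. Hence two data laws that differ in one $z_\ell$ have divergence at most
$$\kappa=1296\,n\|\delta\|_q^2/D.$$

First take $D=d-k\ge d/2$ and $z$ uniform. Pinsker's inequality gives $\mathbb Ez_\ell\hat a_\ell\le\sqrt{\kappa/2}$. Success makes the average of these expectations at least $\frac34(1-\eta)-\eta\ge\frac12$. So $\kappa\ge1/2$.

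Next take $D=1$. The sign of $\hat a_1$ tests $z_1$ with both error probabilities at most $\eta$. By the Bretagnolle–Huber inequality, their sum is at least $e^{-\kappa}/2$. So $\kappa\ge\log(1/(4\eta))\ge L/2$.

Together, $1296\,n\|\delta\|_q^2\ge\max(d/4,L/2)\ge(d+L)/6$. ∎

*Proof of Theorem 2.* Learners can ignore records. It thus suffices to show that success with $n\ge n_0$ records implies $n\ge cN$.

**The margin:** Put $R_0=\sqrt{d+L}/100$. Since $n\ge n_0$, every coordinate of a point in $R_0\mathbb B$ is at most $1/100$ in absolute value. Lemma 4 yields
$$R_0\mathbb B\subseteq F-\mathcal U.\tag{6}$$
Hence $n\rho^2\ge10^{-4}(d+L)$.

**A Gaussian prior:** Take $\mathcal U'=\mathcal U+R_0\mathbb B\subseteq[-1/9,1/9]^k$, $D=1$ and $\theta^1=0$. Draw $\vartheta=G/100$ and set $\theta^0_j=2\Phi(\vartheta_j)-1$, where $\Phi$ is the standard normal distribution function.

Let $\varphi$ equal $(2\Phi-1)/9$ on $[-1,1]$, continued along its tangents outside. Its slope lies in $[1/19,1/11]$. Put $W_j=\varphi(\vartheta_j)$.

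With probability at least $1-\eta$, we have $\|G\|\le\sqrt k+\sqrt{2L}\le2\sqrt{d+L}$. On that event, all $|\vartheta_j|\le1$, so $W=\theta^0/9$. Also $\|W\|\le R_0$, so the problem attains $\mathcal U$ by (5). Averaging over the prior, the learner's parameter $\hat u\in\mathcal U'$ satisfies
$$\mathbb P(\hat u+W\notin F)\le2\eta.$$

**The posterior:** Generate each revealed sign with $I=0$ as the sign of $\vartheta_j$ plus independent standard normal noise. Let $\mathcal G$ be generated by these noisy observations, all records, and the learner's randomness. Let $n'_j$ count the noisy observations for coordinate $j$. Given $\mathcal G$, the $\vartheta_j$ are independent Gaussians with variances $(10^4nq_j+n'_j)^{-1}$.

Each $n'_j$ is binomial with mean at most $nq_j$, and $nq_j\ge k$. By Chernoff's bound, all $n'_j\le10^4nq_j$ with probability at least $0.9$. Also $\mathbb E\|W\|^2\le R_0^2/121$, so $\|\mathbb E[W\mid\mathcal G]\|\le R_0$ with probability at least $0.99$.

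These two events hold together with probability above $2/3$. We can therefore fix a realization of $\mathcal G$ on which both hold and the conditional failure probability is at most $3\eta$.

Under this conditional law, $\hat u$ is fixed. The vector $W$ has the law of $(\psi_j(G_j))_j$, where each $\psi_j$ has slope between $\kappa_0=1/2700$ and $\kappa_1=1/1100$. Put $u'=\hat u+\mathbb E[W\mid\mathcal G]$. Lemma 1(i) and (iii) give
$$\mathbb E\operatorname{dist}\big(G,(F-u')/\kappa_0\big)\le6\eta\kappa_1/\kappa_0\le15\eta\le0.08.$$
Lemma 1(ii) with $t=15$ then gives
$$\mathbb P(u'+\kappa_0G/16\in F)\ge1-\eta.\tag{7}$$

**Returning to $\mathcal U$:** Write $u'=u_0+x$ with $u_0\in\mathcal U$ and $\|x\|\le2R_0$. By (6), $-x/2=y-u_1$ for some $y\in F$ and $u_1\in\mathcal U$. The point
$$u=\frac{u_0+2u_1}3=\frac{u'+2y}3$$
lies in $\mathcal U$. By (7) and convexity of $F$, we have $\mathbb P(u+\kappa_0G/48\in F)\ge1-\eta$. Hence $\sqrt n\,\gamma\ge\kappa_0/48$, which completes the proof. ∎

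### A.4 Proofs of the corollaries

If $F$ constrains only values, then $\rho$ and $\gamma$ depend only on the projection $\mathcal V$ of $\mathcal U$. We apply Theorem 1 to the attainable profiles whose values lie in $\mathcal V$, and Theorem 2 to $\mathcal V\times\{0\}$.

Every requirement in the two corollaries forces $V_s\ge-0.007$ for all $s$, while $1/200-1/72<-0.008$. Lemma 4 with $\delta=-e_s/72$ therefore gives $n^*\gtrsim n_0$. So $n^*\asymp N$, and it remains to compute $N$. We use the normal tail estimate
$$1-\Phi(z)\le2\eta/j\quad\Longrightarrow\quad z\ge c\sqrt{\log(j/\eta)}.\tag{8}$$

*Proof of Corollary 1.* By separation, $\mathcal V+\delta$ meets $F$ exactly when $-\sum_s\omega_s\delta_s\le\varepsilon+\operatorname{gap}(\omega)$ for all $\omega$. Hence
$$\rho=\min_\omega\frac{\varepsilon+\operatorname{gap}(\omega)}{(\sum_sw_s^2)^{1/2}}.$$

The set $\mathcal Z=\{z:\prod_s\Phi(z_s)\ge1-\eta\}$ is closed and upward closed. It is convex because $\Phi$ is log-concave. We have $\mathbb P(v+tG_q\in F)\ge1-\eta$ exactly when $v_s=v^*-\varepsilon+tz_s/\sqrt{q_s}$ for some $z\in\mathcal Z$. A second separation gives
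$$\gamma=\inf_\omega\frac{\varepsilon+\operatorname{gap}(\omega)}{\inf_{z\in\mathcal Z}\sum_sw_sz_s}.$$

The denominator has order $H(\omega)$. For the upper estimate, give the group with the $j$-th largest $w_s$ the coordinate $z_s=2\sqrt{\log(j/\eta)}$. A union bound shows that $z\in\mathcal Z$. For the lower estimate, the $j$-th smallest coordinate $y$ of any $z\in\mathcal Z$ satisfies $\Phi(y)^j\ge1-\eta$. Apply (8) and the rearrangement inequality.

Finally, $L\sum_sw_s^2\le H(\omega)^2$, and the choices $\omega=e_s$ absorb $n_0$. ∎

*Proof of Corollary 2.* Write $\bar x=\sum_sp_sx_s$. For both (i) and (ii), constant downward shifts show that $\rho\le\varepsilon\sqrt\xi$. Conversely, suppose that $\|\delta\|_q\le\min(\varepsilon\sqrt\xi,\sqrt{\nu\xi}/200)$. The vector $v=\bar\delta\mathbf1-\delta$ satisfies $\|v\|_q\le\|\delta\|_q$, so $v\in\mathcal V_0$. Also $v+\delta=\bar\delta\mathbf1\in F$. Therefore
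$$n_0+(d+L)/\rho^2\asymp n_0+(d+L)/(\xi\varepsilon^2).$$
The term $L$ will be absorbed because $H_{\rm mm},H_{\rm ef}\ge L$.

(i) The choice $\omega=p$ has gap zero, so $\gamma\lesssim\varepsilon\sqrt{\xi/H_{\rm mm}}$. For the converse, take the vector $z$ constructed above for $\omega=p$. Put $y_s=tz_s/\sqrt{q_s}$ and $v=y-\bar y\mathbf1$. If $t\le c\min(n_0^{-1/2},\varepsilon\sqrt{\xi/H_{\rm mm}})$, then $v\in\mathcal V_0$ and $\bar y\le\varepsilon$. Hence $\gamma\ge t$.

(ii) Taking $v=0$ and a union bound gives $\gamma\gtrsim\varepsilon\sqrt{\xi/H_{\rm ef}}$. Conversely, suppose that the coordinates of $v+tG_q$ differ by at most $\varepsilon$ with probability at least $1-\eta$.

For $j\ge2$, condition on coordinate $1$. Each of the coordinates $2,\dots,j$ must then fall into an interval of length $2\varepsilon$. For $j=1$, condition on coordinate $2$ and consider coordinate $1$. In both cases,
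$$\big(2\Phi(\varepsilon\sqrt{q_j}/t)-1\big)^{\max(j-1,1)}\ge1-\eta.$$
By (8), $t\lesssim\varepsilon\sqrt{\xi/H_{\rm ef}}$.

(iii) Both $\mathcal U$ and $F$ are products. The margin is the smaller of the two margins. The noise tolerance is at most the smaller tolerance at level $\eta$, and at least the smaller tolerance at level $\eta/2$. Halving $\eta$ changes our formulas only by constants.

For the rates, the argument of (ii) gives a tolerance of order $\beta/\sqrt{H_{\rm ef}}$ in both cases. Their margin is at least $\sqrt\nu/200$ for the cube, and the resulting term is absorbed by $n_0$. For $\{0\}$, the margin is $\beta(1/p_1+1/p_2)^{-1/2}\asymp\beta\sqrt\nu$. Since $H_{\rm ef}\le(d+L)/\nu$, the claim follows. ∎

### A.5 Proof of Theorem 3

Put $D=d-K$ and $X=(S,I,T)$. Here $I$ is uniform on $\{1,\dots,D\}$, $T$ is a fair sign, and $A$ is a fair coin. These variables are independent of each other and of $S$. Let $Y(1)=1$ and $Y(0)=-1$. The policies are
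$$2\pi(X)-1=v_S+\tfrac12\mathbf 1\{S=1\}Ta_I,\qquad v\in\mathcal V_0,\quad a\in[-1,1]^D.$$
Assumption 1 holds, and $V_s=v_s$.

The DM and DR scores equal $2\pi(X)-1$. The IPW score equals $(2\pi(X)-1)+(2A-1)$. With $n_s$ records in group $s$, we get
$$\hat V_s=v_s+\mathbf 1\{s=1\}O(a)+\beta_s,\qquad O(a)=\frac1{2n_1}\sum_{i:S_i=1}T_ia_{I_i}.$$
Here $\beta_s=0$ for DM and DR, and $\beta_s$ is the group average of $2A-1$ for IPW.

Let $O^*=\max_aO(a)$ and $\bar\beta=\sum_sp_s\beta_s$. Since $\lambda\ge1$, both objectives are at most
$$\min_s\hat V_s\le\sum_sp_s\hat V_s\le\nu O^*+\bar\beta.$$
They attain this bound exactly when $O(a)=O^*$ and all $\hat V_s$ agree, that is, when
$$v_s=\nu O^*+\bar\beta-\mathbf 1\{s=1\}O^*-\beta_s.$$
This vector lies in $\mathcal V_0$ if $O^*+2\max_s|\beta_s|\le1/200$. In that case, because $\nu\le1/2$, every maximizer satisfies
$$V_1\le-O^*/2+|\bar\beta-\beta_1|.\tag{9}$$

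With probability at least $0.9$, all $n_s\in[np_s/2,2np_s]$. Condition on such group labels, so that $n_1\ge D$. We have $O^*=\sum_\ell|E_\ell|/(2n_1)$, where $E_\ell$ sums the signs $T_i$ of group $1$ with $I_i=\ell$.

Since $\mathbb EE_\ell^2=n_1/D$ and $\mathbb EE_\ell^4\le4(n_1/D)^2$, Hölder's inequality gives
$$\tfrac14\sqrt{D/n_1}\le\mathbb EO^*\le\tfrac12\sqrt{D/n_1}.$$
One record changes $O^*$ by at most $1/n_1$, so $\operatorname{Var}O^*\le1/n_1$ by the Efron–Stein inequality. Also $\mathbb E(\bar\beta-\beta_1)^2\le8/(n\nu)$.

For $C$ large, Chebyshev's and Hoeffding's inequalities show that each of the following has conditional probability at least $0.9$:
$$\tfrac18\sqrt{D/n_1}\le O^*\le\sqrt{D/n_1},\qquad|\bar\beta-\beta_1|\le\frac9{\sqrt{n\nu}},\qquad\max_s|\beta_s|\le\frac1{800}.$$
All these events hold together with probability at least $1/2$. Then (9) applies and gives
$$V_1\le-\frac1{16}\sqrt{\frac D{2n\nu}}+\frac9{\sqrt{n\nu}}\le-c\sqrt{\frac d{n\nu}}.$$
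The max-min optimum is $0$, and some group has nonnegative value. The claims on regret and envy follow. ∎

## Appendix B: Discussion

The lower bound holds separately for each pair $(\mathcal U,F)$. It is a worst case over the distributions and policy classes that attain $\mathcal U$, so a particular class may be easier. Its construction uses covariates that reveal the group and requires $\mathcal U$ to lie in a fixed cube. We prove the burn-in necessary for the requirements of Section 6, but not for arbitrary $F$.

The upper bound is statistical. We do not claim that the two steps run in polynomial time, and we have not optimized constants. Unknown behavioral policies and the range $d<4K$ are not covered.
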